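\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{Peak Amplification in Distributed MPC for Synchronization of Identical Linear Agents:\\ The Exact Exponent and a Local Remedy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed model predictive control (MPC) with periodic artificial references stabilizes a cooperative task in a norm that sums over the agents, whereas constraints concern each agent separately.
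We determine how strongly the closed loop can amplify the largest individual deviation.
We consider synchronization of identical linear single-input single-output agents over undirected graphs, with quadratic costs and the Riccati terminal cost, in the region where the constraints are inactive.
The worst amplification among networks of at most $m$ agents is $m^{(1-\sin\varphi)/2+o(1)}$, where the angle $\varphi$ is computed from a single agent.
If changes of the reference are penalized strongly enough, the amplification is bounded for constant references.
For periodic references it then grows polynomially, provided that the state matrix is invertible and some admissible frequency lies outside a finite exceptional set.
This growth occurs on planar graphs of degree at most four, and preventing it on all graphs by increasing the penalty takes a weight of order $\sqrt{\log m}$.
Finally, we modify the update of the stored reference so that one fixed tuning bounds the amplification on all graphs.
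\end{abstract}

\section{Introduction}
Controllers for multi-agent systems are often designed before the network is known.
Each agent is given a margin to its constraints, and one would like this margin to remain adequate when further agents join.
Whether it does depends on the largest deviation of any one agent.
A stability estimate in the Euclidean norm of the stacked state controls this quantity only up to a factor $\sqrt m$, where $m$ is the number of agents.

Model predictive control (MPC) with artificial references \cite{Limon2008,JKoehler2020} is well suited to such a modular design, and it has been applied to cooperation at equilibria \cite{MKoehler2022} and to consensus on periodic references \cite{Han2026}.
K\"ohler, M\"uller, and Allg\"ower \cite{KMA} developed a general scheme for periodic cooperative tasks.
Each agent tracks a periodic reference, called its cooperation output.
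These references are optimized online, subject to a cooperation cost and to a penalty on their change between time steps.
The terminal ingredients do not depend on the network, and the solutions of the task form an asymptotically stable set.
The dependence of the transients on the network is not studied in \cite{KMA}.
We ask the following question: \emph{if every agent is perturbed slightly, does every agent remain close to the cooperative motion, regardless of the network?}

For vehicle strings, this property is known as string stability \cite{Swaroop1996}.
Sufficient local conditions for general networks are given in \cite{Besselink2018}.
In \cite{Hansson2024}, graph-independent bounds in the maximum norm are obtained by designing the closed loop as a series of first-order consensus systems.
Higher-order consensus protocols may become unstable as the network grows \cite{Tegling2023}, and periodic agreement trajectories are fragile to transmission delays that constant ones tolerate \cite{Barkai2026}.
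The effect studied here is of a different kind, since the closed loop is stable on every graph and communication is perfect.
Stability of networks of identical agents is classically tested by replacing the graph Laplacian with a complex number \cite{Pecora1998,Fax2004}.
For undirected graphs, only real numbers matter in this test.
We show that the non-real ones determine the exact worst-case growth of the transients.
We are not aware of an earlier result of this type.

We treat synchronization of identical linear single-input single-output agents with quadratic costs, near a motion along which the constraints are inactive.
In this setting, we obtain the following results.
\begin{itemize}
\item The worst-case gain in the maximum norm is $m^{(1-\sin\varphi)/2+o(1)}$, where $\varphi\in(0,\pi/2]$ is a stability angle of one agent (Theorem~\ref{thm:exponent}).
On paths and rings with a common edge weight, the gain is always bounded (Proposition~\ref{prop:strings}).
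\item For a sufficiently large penalty on reference changes, static and dynamic cooperation differ.
The gain is bounded for constant references.
It grows polynomially for periodic references if the agents have an invertible state matrix of order $n$ and some admissible frequency in $(0,\pi)$ avoids at most $2n-2$ exceptional values (Lemma~\ref{lem:phase} and Theorem~\ref{thm:dichotomy}).
\item In the latter case, a large penalty keeps the worst-case gain bounded if and only if its weight grows at least like $\sqrt{\log m}$ (Theorem~\ref{thm:dichotomy}).
\item A correction of the stored reference, computed offline from one agent, bounds the gain on all graphs with a fixed, sufficiently large penalty.
The constrained scheme remains recursively feasible and synchronizing (Theorem~\ref{thm:remedy}).
\end{itemize}

The proofs draw on several ideas from analysis.
The sector containing the $\ell^p$ numerical range of a Laplacian is that of Liskevich and Perelmuter \cite{Liskevich1995}.
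Our extremal graphs imitate hyperbolic spaces, whose $L^p$ spectra are not real \cite{Davies1988}, and we pass from approximate eigenvectors to transients as in the theory of pseudospectra \cite{Trefethen2005}.
The contour and Fourier estimates follow the stability theory of difference schemes \cite{Crouzeix1993,Thomee1965}.

\subsection{Notation}
We write $\Vert\cdot\Vert$ for the Euclidean norm and its induced matrix norm, and $\Vert x\Vert_P^2=x^*Px$.
For a stacked vector $\xi=(\xi_1,\dots,\xi_m)$, let $\Vert\xi\Vert_\infty=\max_i\Vert\xi_i\Vert$.
For $X\in\mathbb{C}^{m\times m}$, $\Vert X\Vert_p$ is the induced $\ell^p$ norm.
We use
\begin{equation}\label{eq:norms}
\begin{aligned}
\Vert X\Vert_\infty&\le m^{1/p}\Vert X\Vert_p,\\
\Vert(X\otimes Y)\xi\Vert_\infty&\le\Vert X\Vert_\infty\Vert Y\Vert\,\Vert\xi\Vert_\infty .
\end{aligned}
\end{equation}
The spectral radius is denoted by $\spr$, and $X$ is Schur if $\spr X<1$.
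The imaginary unit is $\ii$, and $\Sigma_\psi=\{re^{\ii\alpha}\mid r\ge0,\ |\alpha|\le\psi\}$.
The positive constants $c$ and $\bar c$ may change from line to line.
They never depend on the time or on the number of agents.

\section{Multi-agent system}
The agents have the dynamics
\begin{equation*}
x_i(t+1)=Ax_i(t)+Bu_i(t),\qquad y_i(t)=Cx_i(t),
\end{equation*}
with $x_i\in\mathbb{R}^n$ and $u_i,y_i\in\mathbb{R}$.
They are the vertices of a connected undirected graph with edge set $\mathcal{E}$, weights $w_{ij}>0$, and Laplacian $(Lv)_i=\sum_jw_{ij}(v_i-v_j)$.
Their task is to synchronize on some $T$-periodic trajectory.

\begin{assum}\label{assm:agent}
The pair $(A,B)$ is stabilizable, and $\left[\begin{smallmatrix}A-\omega I&B\\C&0\end{smallmatrix}\right]$ is invertible whenever $\omega^T=1$.
\end{assum}

Fix a nonempty set $\cH$ of $T$-th roots of unity that is closed under conjugation, and let $h=|\cH|$.
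The cooperation outputs $y_{T,i}$ are the real trajectories in the span of $\tau\mapsto\omega^\tau$, $\omega\in\cH$.
Thus, $\cH=\{1\}$ gives constant references, a conjugate pair gives sinusoids, and $h=T$ gives all periodic trajectories.
We identify this subspace of $\mathbb{R}^T$ isometrically with $\mathbb{R}^h$.
The shift by one time step is then an orthogonal matrix $S$ with simple eigenvalues $\omega\in\cH$.
Its unit eigenvector $f_\omega$ represents $\tau\mapsto T^{-1/2}\omega^\tau$.

By Assumption~\ref{assm:agent}, each $y_T$ is generated by a unique $T$-periodic trajectory $(x_T,u_T)$, and $x_T(\tau)=GS^\tau y_T$ with a real matrix $G$.
In particular, $CGf_\omega=T^{-1/2}\neq0$.

The stage cost is $\ell=\Vert x-x_T(\tau)\Vert_Q^2+R|u-u_T(\tau)|^2$ with $Q\succ0$ and $R>0$.
Let $P$ be the stabilizing solution of the associated Riccati equation, $K$ the optimal gain, and $F=A-BK$, so that $F^\top PF\prec P$.
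The terminal cost is $\Vert x-x_T(\tau)\Vert_P^2$, and the terminal controller is $u=u_T(\tau)-K(x-x_T(\tau))$.

\begin{assum}\label{assm:constraints}
All agents have the same compact set $Z$ of admissible states and inputs, and there are no coupling constraints.
The admissible cooperation outputs of an agent form a compact, convex, $S$-invariant neighbourhood $\mathcal{Y}$ of $0\in\mathbb{R}^h$, whose trajectories lie in the interior of $Z$.
The terminal sets are $\{x\mid\Vert x-x_T(\tau)\Vert_P\le c_{\mathrm{f}}\}$, with $c_{\mathrm{f}}>0$ so small that the terminal controller is admissible on them.
\end{assum}

Both assumptions are in force throughout.
We call $(A,B,C,Q,R,T,\cH)$ the \emph{agent data}.

\section{Distributed MPC for synchronization}
\subsection{Distributed MPC scheme and its peak gain}
Let $J_i^{\mathrm{tr}}$ be the sum of the stage costs of agent $i$ over a horizon $N\ge1$ and its terminal cost.
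At each time step, the scheme of \cite{KMA} minimizes
\begin{equation}\label{eq:mpc}
\sum_{i=1}^m\Big(J_i^{\mathrm{tr}}+\lambda\delta\Vert y_{T,i}-y_{T,i}^{\pr}\Vert^2\Big)+\lambda W^{\mathrm{c}}(y_T)
\end{equation}
over the inputs and cooperation outputs, subject to the constraints in Assumption~\ref{assm:constraints}, and applies the first input.
Here, $y_{T,i}^{\pr}$ is a stored reference, $\delta>0$, and
\begin{equation*}
W^{\mathrm{c}}(y_T)=\sum_{\{i,j\}\in\mathcal{E}}w_{ij}\Vert y_{T,i}-y_{T,j}\Vert^2 .
\end{equation*}
The scaling $\lambda=\lambda(N)\ge N$ is introduced in \cite{KMA} for the sake of a performance bound.
We only need $\lambda>0$.
The stored reference is updated from the optimal $y_{T,i}(t)$ by
\begin{equation}\label{eq:update}
y_{T,i}^{\pr}(t+1)=Sy_{T,i}(t)+S\Omega\big(y_{T,i}^{\pr}(t)-y_{T,i}(t)\big),
\end{equation}
where $\Omega$ is a real matrix with $\Vert\Omega\Vert\le1/2$.
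The scheme of \cite{KMA} has $\Omega=0$, and $\Omega\ne0$ will provide the remedy.
We study the scheme in operation, with state $\xi_i=(x_i,y_{T,i}^{\pr})$.
Hence, we disregard the initialization step of \cite{KMA}, in which the penalty on the change is dropped.

By the Riccati equation, $J_i^{\mathrm{tr}}\ge\Vert x_i-Gy_{T,i}\Vert_P^2$, with equality exactly when the terminal controller is used over the whole horizon.
Define
\begin{equation*}
\bG=\begin{bmatrix}G\\I\end{bmatrix},\quad \bP=\diag(P/\lambda,\delta I),\quad \bF=\diag(F,S\Omega),
\end{equation*}
and note that $\bF^\top\bP\bF\prec\bP$.
Without constraints, $y_T$ minimizes the strictly convex function
\begin{equation}\label{eq:quadratic}
\sum_{i=1}^m\Vert e_i\Vert_{\bP}^2+W^{\mathrm{c}}(y_T),\qquad e_i=\xi_i-\bG y_{T,i},
\end{equation}
and $\xi_i^+=\bG Sy_{T,i}+\bF e_i$.
Along an eigenvector of $L$ with eigenvalue $\sigma$, these equations become
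\begin{equation}\label{eq:mode}
e=\xi-\bG y_T,\quad \sigma y_T=\bG^\top\bP e,\quad \xi^+=\bG Sy_T+\bF e .
\end{equation}
Equivalently, $\xi^+=M(\sigma)\xi$, where
\begin{equation*}
M(\sigma)=\bF+(\bG S-\bF\bG)(\bG^\top\bP\bG+\sigma I)^{-1}\bG^\top\bP .
\end{equation*}
This rational function has its poles in $(-\infty,-\delta]$, and $M(\infty)=\bF$.
If $L=\sum_k\sigma_kv_kv_k^\top$ is a spectral decomposition, we write $M(L)=\sum_kv_kv_k^\top\otimes M(\sigma_k)$, and likewise for other functions.
The unconstrained closed loop is
\begin{equation}\label{eq:linear}
\xi(t+1)=M(L)\xi(t).
\end{equation}
By linearity, $\xi$ may also be read as the deviation from any synchronous motion.

\begin{defn}
The \emph{peak gain} $\cA(L)$ is the supremum of $\Vert\xi(t)\Vert_\infty$ over all $t\ge0$ and all real solutions of \eqref{eq:linear} with $\Vert\xi(0)\Vert_\infty\le1$.
The \emph{worst-case peak gain} $\cA^*(m)$ is the supremum of $\cA(L)$ over all connected weighted graphs with at most $m$ vertices.
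\end{defn}

The peak gain determines which perturbations the constrained scheme can absorb within a given margin.

\begin{prop}\label{prop:constrained}
There is $r>0$, independent of the graph, such that the following holds for $0<r'\le r$.
All trajectories of the constrained scheme with $\Vert\xi(0)\Vert_\infty\le r'$ satisfy $\sup_t\Vert\xi(t)\Vert_\infty\le r$ if and only if $r'\cA(L)\le r$.
\end{prop}
\begin{IEEEproof}
Suppose that $\Vert\xi(t)\Vert_\infty,\Vert\xi(t+1)\Vert_\infty\le r$ along either closed loop.
Then \eqref{eq:update} gives $\Vert y_{T,i}(t)\Vert\le3r$.
For small $r$, every reference near $y_{T,i}(t)$ is admissible and has $x_i(t)$ in its terminal set, so the terminal controller is feasible.
Thus, an unconstrained minimizer with this bound is feasible.
Conversely, a constrained minimizer with this bound is a local, and hence the global, minimizer of \eqref{eq:quadratic}.
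The two closed loops therefore coincide as long as one of them remains in the ball of radius $r$.
\end{IEEEproof}

\subsection{Modes of the closed loop}
We now allow complex $\sigma$ in \eqref{eq:mode}.
For $|\zeta|\le1$, let
\begin{align}
\Gamma(\zeta)&=\bG^\top\bP(I-\zeta\bF)^{-1}\bG\notag\\
&=\delta(I-\zeta S\Omega)^{-1}+\lambda^{-1}G^\top P(I-\zeta F)^{-1}G .\label{eq:Gamma}
\end{align}
For $y\neq0$ and $a=(I-\zeta\bF)^{-1}\bG y$, we have
\begin{equation*}
\re y^*\Gamma(\zeta)y\ge\Vert a\Vert_{\bP}\big(\Vert a\Vert_{\bP}-\Vert\bF a\Vert_{\bP}\big)>0 .
\end{equation*}
Hence, $\Gamma(\zeta)$ is invertible, and its inverse also has a positive definite Hermitian part.

\begin{defn}
The \emph{mobility} of $\omega\in\cH$ and the \emph{phase} of the agent are
\begin{equation*}
\kappa_\omega=f_\omega^*\Gamma(\bar\omega)^{-1}f_\omega,\qquad
\theta=\max_{\omega\in\cH}|\arg\kappa_\omega| .
\end{equation*}
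Its \emph{stability angle} is
\begin{equation*}
\varphi=\inf\{|\arg\sigma|\mid\sigma\in\mathbb{C}\setminus(-\infty,0],\ \spr M(\sigma)>1\}.
\end{equation*}
\end{defn}

We have $\re\kappa_\omega>0$, so $\theta<\pi/2$, and $\kappa_{\bar\omega}=\overline{\kappa_\omega}$.
The next lemma shows that, for small Laplacian eigenvalues, the complex amplitudes of the harmonic $\omega$ evolve like $\dot v=-\kappa_\omega Lv$.
This is an averaging process if $\kappa_\omega$ is real.
Otherwise, each agent responds to the pull of its neighbours with a phase shift.

\begin{lem}\label{lem:modes}
The matrix $M(\sigma)$ is Schur for $\sigma\in(0,\infty]$.
Each $\omega\in\cH$ is a simple eigenvalue of $M(0)$, with right eigenvector $\bG f_\omega$ and left eigenvector
\begin{equation*}
l_\omega=f_\omega^*\Gamma(\bar\omega)^{-1}\bG^\top\bP(I-\bar\omega\bF)^{-1}.
\end{equation*}
All other eigenvalues of $M(0)$ have modulus less than one.
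The eigenvalue of $M(\sigma)$ that continues $\omega$ is
\begin{equation}\label{eq:mu}
\mu_\omega(\sigma)=\omega\big(1-\kappa_\omega\sigma+O(|\sigma|^2)\big).
\end{equation}
\end{lem}
\begin{IEEEproof}
For $\sigma\ge0$, let $V(\xi)=\min_y\Vert\xi-\bG y\Vert_{\bP}^2+\sigma\Vert y\Vert^2$.
The candidate $Sy_T$ yields
\begin{equation*}
V(\xi^+)\le V(\xi)-\Vert e\Vert_{\bP}^2+\Vert\bF e\Vert_{\bP}^2 .
\end{equation*}
If $\sigma>0$, then $V$ is positive definite, and $e=0$ implies $\xi=0$ by \eqref{eq:mode}.
Thus $M(\sigma)$ is Schur, as is $M(\infty)=\bF$.
If $\sigma=0$, then $V=\Vert e\Vert_{\bP}^2$ is the squared distance to the range of $\bG$.
This subspace is invariant, since $M(0)\bG=\bG S$, and the induced map on the quotient is Schur.
This gives the spectrum of $M(0)$.

Finally, $l_\omega\bG=f_\omega^*$, $f_\omega^*S=\omega f_\omega^*$, and \eqref{eq:mode} imply
\begin{equation*}
l_\omega(\xi^+-\omega\xi)=l_\omega(\bF-\omega I)e=-\omega\sigma f_\omega^*\Gamma(\bar\omega)^{-1}y_T .
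\end{equation*}
For $\sigma=0$, this shows that $l_\omega$ is a left eigenvector.
For $\xi=\bG f_\omega$, we have $l_\omega\xi=1$ and $y_T=f_\omega+O(|\sigma|)$.
Hence $\mu_\omega'(0)=l_\omega M'(0)\bG f_\omega=-\omega\kappa_\omega$.
\end{IEEEproof}

Consequently, there is $0<r_0<\min(1,\delta)$ such that
\begin{equation}\label{eq:split}
M(\sigma)^t=\sum_{\omega\in\cH}\mu_\omega(\sigma)^t\,\Pi_\omega(\sigma)+O(e^{-ct})
\end{equation}
uniformly for $|\sigma|\le r_0$, with holomorphic spectral projections $\Pi_\omega$.

\begin{lem}\label{lem:sector}
We have $0<\varphi\le\pi/2-\theta$.
For each $\psi\in[0,\varphi)$, there are $c,\bar c$ such that
\begin{equation}\label{eq:decay}
\Vert M(\sigma)^t\Vert\le\bar c\,e^{-ct\min(|\sigma|,1)},\qquad\sigma\in\Sigma_\psi,\ t\ge0 .
\end{equation}
\end{lem}
\begin{IEEEproof}
Choose $\omega$ with $\arg\kappa_\omega=\theta$.
On a ray whose argument slightly exceeds $\pi/2-\theta$, \eqref{eq:mu} gives $|\mu_\omega(\sigma)|>1$ for small $|\sigma|$.
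Thus $\varphi\le\pi/2-\theta$.
On $\Sigma_\psi$ with $\psi<\pi/2-\theta$, it gives $|\mu_\omega(\sigma)|\le e^{-c|\sigma|}$ for all $\omega\in\cH$ and small $|\sigma|$.
By \eqref{eq:split}, this proves \eqref{eq:decay} near zero.
Moreover, $M$ is Schur near infinity and near every compact subset of $(0,\infty)$.
Hence $\varphi>0$.

The spectral radius of a holomorphic matrix function is subharmonic \cite{Vesentini1968}.
On the open sector $|\arg\sigma|<\varphi$, $\spr M$ is at most one, and it is less than one on the real axis.
By the maximum principle, it is less than one on the whole open sector.
The remaining part of \eqref{eq:decay} follows by compactness on the Riemann sphere.
\end{IEEEproof}

Taking $\psi=0$ shows that the gain of \eqref{eq:linear} in the Euclidean norm is bounded independently of the graph.
This gives $\cA^*(m)\le\bar c\sqrt m$.

\subsection{Example: Integrators and oscillators}
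We will see that the peak gain grows with exponent at least $\sin^2(\theta/2)$.
Two examples with $\Omega=0$ indicate the size of this number.

For integrators, $A=B=C=1$, we have $F\in(0,1)$, $|Gf_\omega|^2=1/T$, and $GG^\top=h/T$.
Inverting the rank-one update in \eqref{eq:Gamma} gives
\begin{equation*}
\delta\kappa_\omega=1-\frac{1}{h+\lambda\delta T(1-\bar\omega F)/P}.
\end{equation*}
Hence $\theta>0$ for every tuning as soon as $\cH$ contains a non-real number.
The exponent is small here.
Indeed, $\delta\kappa_\omega$ lies in the disc with diameter $[1-1/h,1]$, so $\sin\theta\le1/(2h-1)$.

Next, consider the oscillators $y(t+2)=-y(t)+u(t)$ with state $(y(t),y(t+1))$ and $Q=I$.
Let $\cH=\{\omega,\bar\omega\}$, where $\omega=e^{\ii\eta}$ and $0<\eta<\pi/2$.
Then $G$ is invertible, and $G^{-\top}f_\omega$ is proportional to $d=(1,-\bar\omega)^\top$.
As $\lambda\delta\to0$, the argument of $\kappa_\omega$ tends to that of $d^*(I-\bar\omega F)P^{-1}d$.
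Here, $P=\diag(p,p+1)$ with $p=\sqrt{1+2R}$, and $F\to A$ as $R\to\infty$.
Since $d^*(I-\bar\omega A)d=1+\bar\omega^2$, these two limits give $\theta\to\eta$.
Thus, $\sin^2(\theta/2)$ approaches $1/4$ for sinusoids of period six, and it can be arbitrarily close to $1/2$ for other frequencies.

\section{Growth of the peak gain}
\subsection{Two properties of graph Laplacians}
The upper bounds rest on the following consequence of the sector estimate in \cite{Liskevich1995}.
We include its short proof.

\begin{lem}\label{lem:lp}
Let $\alpha\in[0,\pi/2]$ and $\rho=(1-\sin\alpha)/2$.
Every Laplacian on $m$ vertices satisfies
\begin{align}
\Vert(\sigma I-L)^{-1}\Vert_\infty&\le m^\rho/\dist(\sigma,\Sigma_\alpha),&&\sigma\notin\Sigma_\alpha,\label{eq:resolvent}\\
\Vert e^{-\kappa L}\Vert_\infty&\le m^\rho,&&\kappa\in\Sigma_{\pi/2-\alpha}.\label{eq:semigroup}
\end{align}
\end{lem}
\begin{IEEEproof}
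By continuity, we may assume $\alpha<\pi/2$.
Let $p=1/\rho$ and $z^\sharp=\bar z|z|^{p-2}$.
Along the segment $z=b+s(a-b)$, differentiation gives, wherever $z\ne0$,
\begin{equation*}
(a-b)\frac{\mathrm{d}z^\sharp}{\mathrm{d}s}=\frac p2|z|^{p-2}|a-b|^2\big(1+\varsigma\sin\alpha\big)
\end{equation*}
with some $|\varsigma|=1$, because $1-2/p=\sin\alpha$.
The right-hand side lies in the convex cone $\Sigma_\alpha$.
Integration yields $(a-b)(a^\sharp-b^\sharp)\in\Sigma_\alpha$.
Therefore,
\begin{equation*}
\sum_i(Lv)_iv_i^\sharp=\sum_{\{i,j\}\in\mathcal{E}}w_{ij}(v_i-v_j)(v_i^\sharp-v_j^\sharp)\in\Sigma_\alpha .
\end{equation*}
H\"older's inequality now gives $\Vert(\sigma I-L)v\Vert_p\ge\dist(\sigma,\Sigma_\alpha)\Vert v\Vert_p$.
Along $\dot v=-\kappa Lv$, the derivative of $\Vert v\Vert_p^p$ equals $-p\re\big(\kappa\sum_i(Lv)_iv_i^\sharp\big)\le0$.
Both claims follow from \eqref{eq:norms}.
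\end{IEEEproof}

The exponent in \eqref{eq:resolvent} cannot be improved, even on sparse graphs with equal weights.

\begin{lem}\label{lem:graphs}
Let $\alpha\in(0,\pi/2)$ and $0<\rho<(1-\sin\alpha)/2$.
There is $\nu\neq0$ with $\arg\nu=\alpha$ such that the following holds for every sufficiently large integer $q$.
There are connected planar graphs, indexed by $j\ge1$, with degree at most four, unit weights, $m_j=(2^j-1)m_1$ vertices, and Laplacians $L_j$, as well as vectors $v^{(j)}$, such that
\begin{equation}\label{eq:pseudo}
\Vert v^{(j)}\Vert_\infty\ge1,\quad\Vert(L_j-\nu q^{-2}I)v^{(j)}\Vert_\infty\le\bar c\,m_j^{-\rho}.
\end{equation}
The constant $\bar c$ does not depend on $j$.
\end{lem}

The graphs consist of layers whose width doubles gradually every $q$ layers.
They are constructed in the appendix.

\subsection{The exact exponent}
We can now determine the growth of the peak gain for every tuning.
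Part b) shows that a nonzero phase causes growth for every edge weight, and that this growth is visible in the physical outputs.

\begin{thm}\label{thm:exponent}
Let $\Omega=0$, and fix the agent data and $\lambda,\delta>0$.

\emph{a)} The worst-case peak gain satisfies
\begin{equation*}
\lim_{m\to\infty}\frac{\log\cA^*(m)}{\log m}=\frac{1-\sin\varphi}{2}<\frac12 .
\end{equation*}

\emph{b)} Suppose $\theta>0$.
For every $w>0$ and $0<\rho<\sin^2(\theta/2)$, there are connected planar graphs with arbitrarily large $m$, degree at most four, and all weights equal to $w$, on which \eqref{eq:linear} has a real solution with
\begin{equation*}
y_T^{\pr}(0)=0,\quad\Vert x(0)\Vert_\infty\le1,\quad\sup_{t}\max_i|Cx_i(t)|\ge m^\rho .
\end{equation*}
\end{thm}
\begin{IEEEproof}
\emph{Upper bound.}
Let $0<\alpha<\psi<\varphi$ and $t\ge1$.
The function $D_t(\sigma)=M(\sigma)^t-\bF^t$ is holomorphic near
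$\mathcal{D}_t=\Sigma_\psi\cup\{|\sigma|\le r_0/t\}$
and vanishes at infinity.
Since the spectrum of $L$ lies in the interior of $\mathcal{D}_t$, Cauchy's formula gives
\begin{equation*}
D_t(L)=\frac1{2\pi\ii}\int_{\partial\mathcal{D}_t}(\sigma I-L)^{-1}\otimes D_t(\sigma)\,\mathrm{d}\sigma .
\end{equation*}
On the contour, \eqref{eq:resolvent} bounds the resolvent by $\bar c\,m^{(1-\sin\alpha)/2}/|\sigma|$.
On the circular arc, $\Vert D_t\Vert\le\bar c$ by \eqref{eq:mu} and \eqref{eq:split}.
On the rays, \eqref{eq:decay} gives $\Vert D_t(\sigma)\Vert\le\bar ce^{-ct|\sigma|}$ for $r_0/t\le|\sigma|\le1$.
For $|\sigma|\ge1$, it gives $\Vert D_t(\sigma)\Vert\le\bar c\,te^{-ct}/|\sigma|$, because
\begin{equation*}
D_t(\sigma)=\sum_{k=0}^{t-1}M(\sigma)^k\big(M(\sigma)-\bF\big)\bF^{t-1-k}.
\end{equation*}
Hence $\int_{\partial\mathcal{D}_t}\Vert D_t(\sigma)\Vert\,|\mathrm{d}\sigma|/|\sigma|$ is bounded uniformly in $t$.
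Thus $\cA^*(m)\le\bar c\,m^{(1-\sin\alpha)/2}$, and we let $\alpha$ tend to $\varphi$.

\emph{From approximate eigenvectors to transients.}
Take $\alpha,\rho,\nu,q$ as in Lemma~\ref{lem:graphs}, and set $L=wL_j$ and $\sigma_0=w\nu q^{-2}$.
Suppose that, for some $|z_0|>1$ and real vectors $\mathbf{b},\mathbf{c}$, the rational function
\begin{equation}\label{eq:H}
H(\sigma)=\mathbf{c}^\top\big(z_0I-M(\sigma)\big)^{-1}\mathbf{b}
\end{equation}
has a pole at $\sigma_0$.
By Lemma~\ref{lem:modes}, it has none in $[0,\infty)$.
Define
\begin{equation*}
a_j=\sup_t\Vert(I\otimes\mathbf{c}^\top)M(L)^t(I\otimes\mathbf{b})\Vert_\infty .
\end{equation*}
These matrices are real, so their norms are attained at real vectors.
The Neumann series gives $\Vert H(L)\Vert_\infty\le a_j/(|z_0|-1)$.
Write $H=p_1/((\sigma-\sigma_0)p_2)$ in lowest terms, so that $p_1(\sigma_0)\neq0$.
With the polynomial $p_3=(p_1-p_1(\sigma_0))/(\sigma-\sigma_0)$,
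\begin{equation*}
p_1(\sigma_0)v^{(j)}=\big(H(L)p_2(L)-p_3(L)\big)(L-\sigma_0I)v^{(j)} .
\end{equation*}
Since $\Vert L\Vert_\infty\le8w$, \eqref{eq:pseudo} implies
\begin{equation}\label{eq:lower}
1+a_j\ge c\,m_j^\rho .
\end{equation}

\emph{Lower bound in a).}
If $\varphi=\pi/2$, it suffices that $\cA^*\ge1$.
Otherwise, by the definition of $\varphi$ and conjugate symmetry, there is $\sigma_0$ with argument $\alpha\in(0,\pi/2)$ arbitrarily close to $\varphi$ such that $M(\sigma_0)$ has an eigenvalue $z_0$ with $|z_0|>1$.
Choose $w$ such that $\sigma_0=w\nu q^{-2}$.
The matrix $(z_0I-M(\sigma))^{-1}$ is unbounded near $\sigma_0$, so one of its entries has a pole there.
Hence \eqref{eq:lower} holds with $a_j\le\cA^*(m_j)$, for any $\rho<(1-\sin\alpha)/2$.
Since $\cA^*$ is nondecreasing and $m_{j+1}\le3m_j$, part a) follows.

\emph{Proof of b).}
Choose $\omega$ with $\arg\kappa_\omega=\theta$.
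The first $n$ entries of $l_\omega$ do not all vanish.
Otherwise, $f_\omega^*\Gamma(\bar\omega)^{-1}G^\top=0$, and \eqref{eq:Gamma} would give $f_\omega^*=\delta f_\omega^*\Gamma(\bar\omega)^{-1}$, whence $Gf_\omega=0$.
Thus, there is a real unit vector $\mathbf{b}=(b_x,0)$ with $l_\omega\mathbf{b}\neq0$.
Let $\mathbf{c}^\top=(C,0)$, so that $\mathbf{c}^\top\bG f_\omega\ne0$.
The adjugate of $\omega I-M(0)$ is a nonzero multiple of $\bG f_\omega l_\omega$.
Therefore, for small $|\sigma|$,
\begin{equation*}
\mathbf{c}^\top\adj\big(\mu_\omega(\sigma)I-M(\sigma)\big)\mathbf{b}\neq0 .
\end{equation*}
Choose $\alpha\in(\pi/2-\theta,\pi/2)$ and $\rho'$ with $\rho<\rho'<(1-\sin\alpha)/2$, and apply Lemma~\ref{lem:graphs} with $\rho'$.
For the given $w$ and large $q$, the number $\sigma_0=w\nu q^{-2}$ is small.
By \eqref{eq:mu}, $z_0=\mu_\omega(\sigma_0)$ satisfies $|z_0|>1$, and by Cramer's rule, \eqref{eq:H} has a pole at $\sigma_0$.
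Now \eqref{eq:lower} with $\rho'$ gives $a_j>m_j^\rho$ for large $j$.
\end{IEEEproof}

This growth cannot be detected by testing strings of agents.

\begin{prop}\label{prop:strings}
For every tuning and every $w>0$, the peak gain is bounded over all paths and rings whose weights equal $w$.
\end{prop}
\begin{IEEEproof}
By periodic extension, preceded by reflection in the case of a path, it suffices to consider the graph $\mathbb{Z}$.
There, $t\ge1$ steps of the closed loop act by convolution with the Fourier coefficients $k_j$ of $\Phi(\eta)=M(4w\sin^2(\eta/2))^t$.
By \eqref{eq:decay} and the product rule, $\Vert\Phi(\eta)\Vert\le\bar ce^{-ct\eta^2}$ and $\Vert\Phi'(\eta)\Vert\le\bar c\,t|\eta|e^{-ct\eta^2}$ on $[-\pi,\pi]$.
Parseval's identity gives $\sum_j(t+j^2)\Vert k_j\Vert^2\le\bar c\sqrt t$.
Since $\sum_j(t+j^2)^{-1}\le\bar c/\sqrt t$, the Cauchy--Schwarz inequality yields $\sum_j\Vert k_j\Vert\le\bar c$.
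\end{IEEEproof}

\subsection{Uniform bounds for large penalties}
An exponent of zero in Theorem~\ref{thm:exponent} does not yet imply a bounded gain.
Moreover, the constants in its proof depend on the tuning.
The next theorem removes both limitations when $\lambda\delta$ is large.

\begin{thm}\label{thm:uniform}
There are $\varepsilon_0,\bar c>0$, depending only on the agent data, such that $\lambda\delta\ge1/\varepsilon_0$ and $\Vert\Omega\Vert\le\varepsilon_0$ imply
\begin{equation}\label{eq:uniform}
\frac12\Big(1+\frac{\theta^2}{49}\Big)^{\lfloor\log_2m\rfloor/2}\le\cA^*(m)\le\bar c\,m^{\sin^2(\theta/2)}
\end{equation}
for all $m$.
\end{thm}
\begin{IEEEproof}
Dividing \eqref{eq:quadratic} by $\delta$ rescales $L$ and leaves $\theta$ unchanged.
We may therefore take $\delta=1$ and $\lambda\ge1/\varepsilon_0$.
All constants in this proof depend only on the agent data.
For the upper bound, we write the closed loop as a mixture of the matrices $e^{-s\kappa_\omega L}$, $s\ge0$, with bounded total weight.

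First, let $\sigma>0$ in \eqref{eq:mode}.
The series $\hat y(\zeta)=\sum_ty_T(t)\zeta^t$ and $\hat e(\zeta)=\sum_te(t)\zeta^t$ converge for $|\zeta|\le1$.
They satisfy $\sigma\hat y=\bG^\top\bP\hat e$ and $(I-\zeta\bF)\hat e=\xi(0)-\bG(I-\zeta S)\hat y$.
With $\Psi(\zeta)=\Gamma(\zeta)(I-\zeta S)$, this gives
\begin{equation}\label{eq:generating}
(\Psi(\zeta)+\sigma I)\hat y(\zeta)=\bG^\top\bP(I-\zeta\bF)^{-1}\xi(0).
\end{equation}

Fix $r_1>1$ with $r_1\spr F<1$.
On the annulus $1/r_1<|\zeta|<r_1$, we have $\Gamma=I+O(\varepsilon_0)$, and the normal matrix $I-\zeta S$ has uniformly separated eigenvalues $1-\zeta\omega$.
For small $\varepsilon_0$, it follows that $\Psi=\sum_{\omega}\psi_\omega E_\omega$, with simple holomorphic eigenvalues $\psi_\omega=1-\zeta\omega+O(\varepsilon_0)$ and uniformly bounded holomorphic spectral projections $E_\omega$.
The matrix $\Psi(\bar\omega)$ has the right null vector $f_\omega$ and the left null vector $f_\omega^*\Gamma(\bar\omega)^{-1}$.
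Moreover, $\Psi'(\bar\omega)f_\omega=-\omega\Gamma(\bar\omega)f_\omega$.
Hence $\psi_\omega(\bar\omega)=0$ and $\psi_\omega'(\bar\omega)=-\omega/\kappa_\omega$.
Thus, $\kappa_\omega\psi_\omega(\zeta)-(1-\zeta\omega)$ is $O(\varepsilon_0)$ on the annulus and has a double zero at $\bar\omega$.

Put $\zeta=\bar\omega e^{-\ii\eta}$ and $\chi(\eta)=\kappa_\omega\psi_\omega(\zeta)$.
Cauchy's estimates give
\begin{equation*}
\chi(\eta)=1-e^{-\ii\eta}+O\big(\varepsilon_0|1-e^{-\ii\eta}|^2\big).
\end{equation*}
Since $\re(1-e^{-\ii\eta})=|1-e^{-\ii\eta}|^2/2$, we obtain, for small $\varepsilon_0$ and $|\eta|\le\pi$,
\begin{equation}\label{eq:chi}
\re\chi\ge\eta^2/\pi^2,\quad|\chi'-\ii|\le\bar c|\eta|,\quad|\chi''|\le\bar c .
\end{equation}
In particular, $(\psi_\omega+\sigma)^{-1}=\kappa_\omega\int_0^\infty e^{-s\chi}e^{-s\kappa_\omega\sigma}\,\mathrm{d}s$ on the unit circle.
Taking Fourier coefficients of $\hat y$ in \eqref{eq:generating} yields
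\begin{align}
y_T(t)&=\sum_{\omega\in\cH}\int_0^\infty e^{-s\kappa_\omega\sigma}k_\omega(t,s)\,\mathrm{d}s\;\xi(0),\label{eq:mixture}\\
k_\omega(t,s)&=\frac{\omega^t}{2\pi}\int_{-\pi}^{\pi}e^{\ii t\eta-s\chi(\eta)}Y(\eta)\,\mathrm{d}\eta .\notag
\end{align}
Here, $Y=\kappa_\omega E_\omega(\zeta)\bG^\top\bP(I-\zeta\bF)^{-1}$ is periodic in $\eta$ and uniformly bounded together with its first two derivatives.

Second, we bound the kernel $k_\omega$.
Write its integrand as $e^{\ii(t-s)\eta}U(\eta)$ with $U=e^{-s(\chi-\ii\eta)}Y$.
By \eqref{eq:chi},
\begin{equation*}
\Vert U\Vert\le\bar ce^{-s\eta^2/\pi^2},\quad
\Vert U''\Vert\le\bar c(1+s+s^2\eta^2)e^{-s\eta^2/\pi^2}.
\end{equation*}
The integrals of these bounds are at most $\bar c(1+s)^{-1/2}$ and $\bar c(1+s)^{1/2}$, respectively.
We integrate by parts twice.
The boundary terms cancel, since $e^{\ii(t-s)\eta}U$ and $e^{\ii(t-s)\eta}U'$ are $2\pi$-periodic.
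Together with the direct estimate, this gives
\begin{equation*}
\Vert k_\omega(t,s)\Vert\le\bar c\,\frac{\sqrt{1+s}}{1+s+(t-s)^2}.
\end{equation*}
Over the range $\frac12\le\frac{1+s}{1+t}\le2$, the fraction has integral at most $2\pi$.
Elsewhere, it is at most $4(1+s)^{-3/2}$.
Hence $\int_0^\infty\Vert k_\omega(t,s)\Vert\,\mathrm{d}s\le\bar c$ for all $t$.

Third, apply \eqref{eq:mixture} to each eigenvalue of $L+\sigma'I$, where $\sigma'>0$.
By \eqref{eq:semigroup} with $\alpha=\pi/2-\theta$,
\begin{equation*}
\Vert e^{-s\kappa_\omega(L+\sigma'I)}\Vert_\infty\le m^{\sin^2(\theta/2)}.
\end{equation*}
Using \eqref{eq:norms} and letting $\sigma'\to0$ for fixed $t$, we get $\Vert y_T(t)\Vert_\infty\le\bar c\,m^{\sin^2(\theta/2)}\Vert\xi(0)\Vert_\infty$ along \eqref{eq:linear}.
The same bound follows for $\xi(t)$, because $\xi_i^+=\bF\xi_i+(\bG S-\bF\bG)y_{T,i}$ and $\sum_t\Vert\bF^t\Vert\le\bar c$.

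For the lower bound, choose $\omega$ with $\arg\kappa_\omega=\theta$.
For any Laplacian $L$ and $v\in\mathbb{C}^m$, \eqref{eq:mu} and \eqref{eq:split} give
\begin{equation*}
\lim_{t\to\infty}\omega^{-t}M(L/t)^t(v\otimes\bG f_\omega)=e^{-\kappa_\omega L}v\otimes\bG f_\omega .
\end{equation*}
Splitting into real and imaginary parts, we obtain $2\cA^*(m)\ge\Vert e^{-\kappa_\omega L}\Vert_\infty$.
Take the hypercube of dimension $\lfloor\log_2m\rfloor$ with weights $1/(2|\kappa_\omega|)$.
Then $e^{-\kappa_\omega L}$ is the corresponding Kronecker power of $\frac12\left[\begin{smallmatrix}1+z&1-z\\1-z&1+z\end{smallmatrix}\right]$, where $z=\exp(-e^{\ii\theta})$.
Each factor has norm
\begin{equation*}
\tfrac12\big(|1+z|+|1-\bar z|\big)\ge\sqrt{1+(\im z)^2},
\end{equation*}
and $|\im z|=e^{-\cos\theta}\sin(\sin\theta)\ge\theta/7$.
The norm $\Vert\cdot\Vert_\infty$ is multiplicative under Kronecker products, which completes the proof.
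\end{IEEEproof}

\section{Design for large networks}
\subsection{Static and dynamic cooperation}
It remains to decide when the phase vanishes.
The answer involves the frequency response of the tracking loop,
\begin{equation*}
E(\eta)=\Vert(e^{\ii\eta}I-F)^{-1}B\Vert_P^2,
\end{equation*}
through the number
\begin{equation*}
\theta_1=\max_{\omega=e^{\ii\eta}\in\cH}\Vert Gf_\omega\Vert_P^2\,\frac{|E'(\eta)|}{2E(\eta)} .
\end{equation*}

\begin{lem}\label{lem:phase}
Let $\Omega=0$.
Then $\theta=\theta_1/(\lambda\delta)+O((\lambda\delta)^{-2})$ as $\lambda\delta\to\infty$.
If $\theta_1>0$, then $\theta>0$ for all but finitely many values of $\lambda\delta>0$.
If $A$ is invertible, then $E'$ has at most $2n-2$ zeros in $(0,\pi)$.
\end{lem}
\begin{IEEEproof}
Let $\varepsilon=1/(\lambda\delta)$ and $g_\omega=Gf_\omega$.
By \eqref{eq:Gamma}, $\delta\kappa_\omega$ is a rational function of $\varepsilon$, and
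\begin{equation*}
\delta\kappa_\omega=1-\varepsilon g_\omega^*P(I-\bar\omega F)^{-1}g_\omega+O(\varepsilon^2).
\end{equation*}
Since $\omega^\tau g_\omega$ is a state trajectory, $(\omega I-F)g_\omega$ is a multiple of $B$.
Hence, for $\omega=e^{\ii\eta}$, the vector $g_\omega$ is a nonzero multiple of $g(\eta)=(e^{\ii\eta}I-F)^{-1}B$.
From $g'=-\ii(I-e^{-\ii\eta}F)^{-1}g$, we obtain
\begin{equation*}
E'(\eta)=2\im\big(g^*P(I-e^{-\ii\eta}F)^{-1}g\big).
\end{equation*}
This gives the expansion of $\theta$.
If $\theta_1>0$, then some $\im(\delta\kappa_\omega)$ is a nonzero rational function of $\varepsilon\in\mathbb{R}$, and so it has finitely many zeros.

If $A$ is invertible, so is $F=(I+BR^{-1}B^\top P)^{-1}A$.
By Cramer's rule, $E(\eta)=p_1(\cos\eta)/p_2(\cos\eta)$, where $p_1\neq0$ has degree at most $n-1$ and $p_2(\cos\eta)=|\det(e^{\ii\eta}I-F)|^2$.
The polynomial $p_2$ has degree exactly $n$, since $\det F\ne0$.
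Thus, $p_1'p_2-p_1p_2'$ is nonzero and has degree at most $2n-2$.
\end{IEEEproof}

For example, suppose that the agents arise from zero-order-hold sampling, so that $A$ is invertible, and that all harmonics are admissible.
Then $\theta_1>0$ for every period $T\ge4n-1$, whatever the weights $Q$ and $R$.

\begin{thm}\label{thm:dichotomy}
Let $\Omega=0$.
There is $\Lambda>0$, depending only on the agent data, such that the following holds for $\lambda\delta\ge\Lambda$.

\emph{a)} If $\cH\subseteq\{1,-1\}$, then $\sup_m\cA^*(m)<\infty$.

\emph{b)} If $\theta_1>0$, then $\theta>0$ and $\cA^*(m)=m^{\sin^2(\theta/2)+o(1)}$ for each fixed tuning.

\emph{c)} If $\theta_1>0$ and $\lambda\delta\ge\Lambda$ is chosen depending on $m$, then $\cA^*(m)$ is bounded if and only if $\sqrt{\log m}/(\lambda\delta)$ is bounded.
\end{thm}
\begin{IEEEproof}
Take $\Lambda\ge1/\varepsilon_0$.
In case a), all mobilities are real, so $\theta=0$, and Theorem~\ref{thm:uniform} applies.
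If $\theta_1>0$, Lemma~\ref{lem:phase} allows us to enlarge $\Lambda$ so that $\theta_1/2\le\lambda\delta\,\theta\le2\theta_1$.
The upper bound in b) is \eqref{eq:uniform}.
The lower bound follows from Theorem~\ref{thm:exponent} and $\varphi\le\pi/2-\theta$.
Finally, \eqref{eq:uniform} shows that $\cA^*(m)$ is bounded if and only if $\theta^2\log m$ is bounded, which proves c).
\end{IEEEproof}

The scaling $\lambda(N)$ therefore has a second role besides the one in \cite{KMA}.
If $\theta_1>0$, $\lambda(N)=N+1$, and $\delta$ is fixed, the exponent decays like $\theta_1^2/(2\delta N)^2$.
The horizon needed in part c) is then of order $\sqrt{\log m}$.

\subsection{Compensation of the phase}
A large penalty slows down the cooperation, since $\kappa_\omega\approx1/\delta$ for fixed edge weights, while a long horizon is costly.
In either case, the required size depends on $m$.
The update \eqref{eq:update} removes this dependence.

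\begin{thm}\label{thm:remedy}
There are $\Lambda',\bar c>0$, depending only on the agent data, with the following property.
For every $\lambda\delta\ge\Lambda'$, there is a skew-symmetric matrix $\Omega$, depending only on $\lambda\delta$ and the agent data, such that $\cA(L)\le\bar c$ on every connected weighted graph.
Moreover, from every feasible initial state, the constrained scheme with this $\Omega$ is recursively feasible, satisfies the constraints, and achieves $x_i(t)-x_j(t)\to0$ for all $i,j$.
\end{thm}
\begin{IEEEproof}
Consider the real skew-symmetric matrices defined by $\Omega f_\omega=\ii b_\omega f_\omega$, with real $b_{\bar\omega}=-b_\omega$.
They are parametrized by the $b_\omega$ with $\im\omega>0$.
By \eqref{eq:Gamma}, $\delta\kappa_\omega$ is a smooth function of these parameters and of $\varepsilon=1/(\lambda\delta)$ near zero.
For $\varepsilon=0$, it equals $1-\ii b_\omega$.
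By the implicit function theorem, the equations
\begin{equation}\label{eq:design}
\im(\delta\kappa_\omega)=0,\qquad\omega\in\cH,\ \im\omega>0,
\end{equation}
have a solution with $\Vert\Omega\Vert=O(\varepsilon)$ for all small $\varepsilon$.
By conjugate symmetry, all mobilities are then real.
Hence $\theta=0$, and Theorem~\ref{thm:uniform} gives the bound.

The stored reference enters only the objective function.
Thus, the usual candidate, consisting of $Sy_{T,i}(t)$ and the shifted inputs extended by the terminal controller, is feasible at time $t+1$.
Its distance from $y_{T,i}^{\pr}(t+1)$ is at most $\Vert\Omega\Vert\,\Vert y_{T,i}(t)-y_{T,i}^{\pr}(t)\Vert$, and $W^{\mathrm{c}}$ is invariant under the shift.
The optimal value of \eqref{eq:mpc} therefore decreases by at least
\begin{equation*}
\sum_i\Big(\Vert x_i-Gy_{T,i}\Vert_Q^2+\lambda\delta(1-\Vert\Omega\Vert^2)\Vert y_{T,i}-y_{T,i}^{\pr}\Vert^2\Big).
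\end{equation*}
Hence $e_i(t)\to0$.
For large $t$, each $x_i(t)$ lies in the interior of its terminal set.
The references $(1-s)y_T(t)$ are then feasible with the terminal controller for small $s\ge0$.
Their cost is $\lambda$ times \eqref{eq:quadratic}, and optimality at $s=0$ gives
\begin{equation*}
W^{\mathrm{c}}(y_T(t))\le\sum_ie_i(t)^\top\bP\bG y_{T,i}(t).
\end{equation*}
The right-hand side tends to zero because $\mathcal{Y}$ is compact.
Since the graph is connected, $y_{T,i}-y_{T,j}\to0$, and thus $x_i-x_j\to0$.
\end{IEEEproof}

The design equations \eqref{eq:design} have one real unknown for each admissible frequency in $(0,\pi)$.
They involve no information about the network, and the correction requires no additional communication.

\section{Conclusion}
For synchronization of identical linear single-input single-output agents with quadratic costs and inactive constraints, we determined the exact exponent with which distributed MPC can amplify individual deviations.
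For large penalties on reference changes, the exponent is $\sin^2(\theta/2)$, where $\theta$ is the phase shift with which an agent's reference responds to its neighbours.
This phase is zero for constant references and, outside the stated exceptions, positive for periodic ones.
It can be cancelled locally.

The lower bounds concern worst-case graphs, and their exponent can be small.
They nevertheless show that the general framework of \cite{KMA} admits no network-independent bound in the maximum norm without further conditions.
Our upper bounds rely on the agents being identical and linear.
Whether cancelling the phase of each agent also suffices for heterogeneous or nonlinear agents remains open.

\appendices
\section{Proof of Lemma~\ref{lem:graphs}}
\begin{IEEEproof}
Let $b=(1-\sin\alpha)/2$ and $\beta=b+\ii\sqrt{b(1-b)}$.
Then $\beta(1-\beta)=\sqrt{b(1-b)}\,e^{\ii\alpha}$.
Set $\nu=(\ln2)^2\beta(1-\beta)$.
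For a positive function $a$ on $[0,1]$, consider
\begin{equation}\label{eq:ode}
v'=J/a,\qquad J'=-\nu av,
\end{equation}
and let $X_a$ be the linear map $(v(0),J(0))\mapsto(v(1),J(1)/2)$.
For $a(s)=2^s$, the functions $v=2^{-\beta s}$ and $v=2^{-(1-\beta)s}$ are solutions, and $X_a$ has the eigenvalues $2^{-\beta}$ and $2^{-(1-\beta)}$.
Since $b<1/2$, its spectral radius is $2^{-b}<2^{-\rho}$.

The numbers $2^k3^l$ with $k,l\in\mathbb{Z}$ are dense in $(0,\infty)$.
By continuous dependence on the coefficients, we can fix a step function $a$ with such values, equal to $1$ near $0$ and to $2$ near $1$, for which $\spr X_a<2^{-\rho}$.

For large $q$, set $a_k=a(k/q)$, $0\le k\le q$, except near the jumps of $a$.
There, we pass from one value to the next by multiplying or dividing by $2$ or $3$ at every second index.
The number of exceptional indices and the values taken at them do not depend on $q$.
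Extend the sequence by $a_{k+q}=2a_k$.
Then all ratios $a_{k+1}/a_k$ lie in $\{1,2,3,\frac12,\frac13\}$, and no two consecutive ratios differ from $1$.
Choose an integer $n_0$ such that all $n_0a_k$ are integers.

The $j$-th graph has the layers $k=0,\dots,jq-1$, where layer $k$ consists of $n_0a_k$ ordered vertices.
For two adjacent layers, split the larger one into equal consecutive blocks, one for each vertex of the smaller one, and join each such vertex to its block.
If the layers have equal size, this is a matching.
In addition, join the vertices of layer $0$ by a path.
The graph is connected and planar, has degree at most four, and has $(2^j-1)m_1$ vertices.

Let $d_k=\max(a_k,a_{k+1})$.
If a vector $v$ has the constant value $v_k$ on each layer $k$, then the same is true of $L_jv$, and
\begin{equation*}
a_k(L_jv)_k=d_{k-1}(v_k-v_{k-1})+d_k(v_k-v_{k+1}).
\end{equation*}
The first term is absent in the first layer, and the second in the last.
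Define $v^{(j)}$ by $v_0=1$, $J_0=0$, and
\begin{equation}\label{eq:recursion}
J_{k+1}=J_k-\frac{\nu a_kv_k}{q},\qquad v_{k+1}=v_k+\frac{J_{k+1}}{q\,d_k}.
\end{equation}
Then $(L_j-\nu q^{-2}I)v^{(j)}$ vanishes outside the last layer.
On that layer, where $a_{jq-1}=2^j$, it equals $2^{-j}J_{jq}/q$.

Since $a_{k+q}=2a_k$, we have $(v_{jq},2^{-j}J_{jq})^\top=X_q^j(1,0)^\top$, where $X_q$ is the map $(v_0,J_0)\mapsto(v_q,J_q/2)$ defined by \eqref{eq:recursion}.
On each interval where $a$ is constant, one step of \eqref{eq:recursion} agrees with the flow of \eqref{eq:ode} over time $1/q$ up to $O(q^{-2})$.
Each of the boundedly many other steps is $I+O(1/q)$.
Hence $X_q\to X_a$, and $\spr X_q<2^{-\rho}$ for all large $q$.
This gives $|2^{-j}J_{jq}|\le\bar c\,2^{-j\rho}$, which proves \eqref{eq:pseudo}.
\end{IEEEproof}

\end{document}
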